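# A short proof of the convergence rate of the gradient method with AFEM for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker proposed a gradient method in which an a posteriori estimator of the gradient error decides between a descent step and a mesh refinement. For a strongly convex functional with Lipschitz gradient, and an estimator that is reliable, stable and reduced by refinement, he proved quasi-geometric convergence of the total error, with a constant linear in the condition number. We obtain this theorem by comparing two inequalities for a single iteration. The constants are explicit, and the stability assumption is weakened to Lipschitz continuity of the estimator. Under the original assumptions, the total error itself contracts in every iteration.

**Keywords.** Adaptive finite element methods, inexact gradient method, linear convergence.

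## 1. Introduction.

Suppose that a parameter $x\in X=\mathbb R^N$ in the elliptic problem

$$-\operatorname{div}(A(u)\nabla u)=r(u)+b(x)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$

is to be recovered from measurements of $u$. Elimination of the state leaves a least-squares functional $f:X\to\mathbb R$, of which only finite element approximations $f_h$ can be evaluated. The algorithm of Becker [1] couples the minimization of $f$ to an adaptive finite element method (AFEM). It moves along $-\nabla f_h$ when the estimated gradient error is small relative to $\|\nabla f_h\|$, and refines the mesh otherwise. Under the structural assumptions recalled in Section 2, the main theorem [1, Theorem 4.1] states that the total error, made up of the functional gap and the squared estimator, satisfies

$$E_{n+k}\le C\rho^kE_n,\qquad \rho=1-1/C,\qquad C\le C_0\kappa_f,\tag{1.2}$$

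with $C_0$ independent of the condition number $\kappa_f$.

The proof in [1], the only one we know, first establishes plain convergence. It then uses a recursion for the distance to the minimizer to derive a perturbed contraction with a free parameter. The perturbations are summed, summability of the tails is converted into geometric decay (compare [2, Lemma 4.9] and [3]), and the parameter is tuned to $\kappa_f$.

None of these steps is needed. Let $m_k$ be the larger of the two numbers that the algorithm compares in iteration $k$. The error is at most a multiple of $m_k^2$, and either branch of the algorithm removes a multiple of $m_k^2$ from it, after a reweighting if the estimator varies with $x$. This gives (1.2).

The ingredients are known. Comparing the decrease in one step with an upper bound for the functional gap is Polyak's argument for the exact gradient method [4], see also [5]. Contraction of a weighted sum of error and estimator goes back to Cascón, Kreuzer, Nochetto and Siebert [6], and was extended to inexact solvers in [7]. Similar potentials are used for trust-region methods [8]. The descent estimate for an inexact gradient appears in [1, (4.6)] and [9, (3.15)]. Closest to our argument is [1, (4.10)], which already shows that a weighted sum decreases in both branches, but serves there only to prove plain convergence. Our contribution is the observation that this decrease, properly scaled, dominates a fraction of order $1/\kappa_f$ of the whole error.

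Section 2 lists the assumptions. Section 3 contains the algorithm, the theorem and its proof, which uses no result from the references. Section 4 concludes.

## 2. Considered minimization problem.

Let $f:X\to\mathbb R$ be differentiable, and let $\mu,L>0$ be such that, for all $x,y\in X$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.\tag{2.1}$$

We write $x^*$ for the unique minimizer and $\kappa_f:=L/\mu$. Integrating the Lipschitz bound along a segment gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\tag{2.2}$$

and in particular $\mu\le L$.

Let $\mathcal H$ be a set of meshes with a refinement map $\mathcal R:\mathcal H\to\mathcal H$. Each $h\in\mathcal H$ comes with a differentiable functional $f_h$ and an estimator $\eta_h:X\to[0,\infty)$. We assume reliability and reduction: with $0\le q_{\mathcal R}<1$, for all $h$ and $x$,

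$$\|\nabla f(x)-\nabla f_h(x)\|\le\eta_h(x),\qquad \eta_{\mathcal R(h)}(x)\le q_{\mathcal R}\,\eta_h(x).\tag{2.3}$$

The assumptions of [1] are (2.1), (2.3) and the stability condition

$$\eta_h^2(x)\le\eta_h^2(y)+C_{\mathrm S}\|x-y\|^2\qquad\forall h\in\mathcal H,\ x,y\in X.\tag{2.4}$$

In place of (2.4) we only require the form of stability customary in AFEM theory [2]: for some $S\ge0$,

$$\eta_h(x)\le\eta_h(y)+S\|x-y\|\qquad\forall h\in\mathcal H,\ x,y\in X.\tag{2.5}$$

Taking square roots in (2.4) gives (2.5) with $S=\sqrt{C_{\mathrm S}}$. In fact, more is true.

**Lemma 2.1.** *Condition (2.4) implies (2.5) with $S=0$.*

*Proof:* Divide the segment from $y$ to $x$ into $j$ equal parts and apply (2.4) to each. This gives $\eta_h^2(x)\le\eta_h^2(y)+C_{\mathrm S}\|x-y\|^2/j$. Let $j\to\infty$. □

Thus (2.4) admits only estimators that do not depend on $x$, which is our reason for working with (2.5).

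## 3. Perturbed gradient method.

The following is the method of [1].

> **Algorithm 1.** Choose $x_0\in X$, $h_0\in\mathcal H$, $\varepsilon>0$ and $0<\lambda<\frac12$. For $k=0,1,2,\dots$:
>
> (1) Compute $g_k:=\nabla f_{h_k}(x_k)$ and $\eta_k:=\eta_{h_k}(x_k)$.
>
> (2) If $\eta_k+\|g_k\|\le\sqrt{2\varepsilon\mu}$, stop.
>
> (3) If $\eta_k>\lambda\|g_k\|$, set $h_{k+1}:=\mathcal R(h_k)$ and $x_{k+1}:=x_k$ (*refinement step*). Otherwise set $h_{k+1}:=h_k$ and $x_{k+1}:=x_k-\frac1Lg_k$ (*gradient step*).

The functional gap and the total error are

$$\Delta f_k:=f(x_k)-f(x^*),\qquad E_k:=\Delta f_k+\frac1L\eta_k^2 .$$

**Theorem 3.1.** *Assume (2.1), (2.3) and (2.5). Set*

$$c:=\min\left\{\tfrac12-\lambda,\ (1-q_{\mathcal R}^2)\lambda^2\right\},\qquad w:=1+\frac1c\left(\frac SL+\frac{S^2}{L^2}\right),\qquad C:=\frac{2w}{c}\,\kappa_f .$$

*Then $\rho:=1-1/C$ lies in $(0,1)$, and*

$$E_{n+k}\le w\rho^kE_n\le C\rho^kE_n\tag{3.1}$$

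*for all $n,k\ge0$ for which $x_{n+k}$ is generated (for all $n,k\ge0$ if the stopping test is omitted).*

*In particular, under the assumptions (2.1), (2.3), (2.4) of [1] one may take $w=1$. Then (1.2) holds with $C_0=2/c$, which depends only on $\lambda$ and $q_{\mathcal R}$, and moreover $E_{k+1}\le\rho E_k$.*

**Remark 3.1.** *Lemma 2.1 is used only to obtain $w=1$. Without it, the choice $S=\sqrt{C_{\mathrm S}}$ gives (1.2) with $C_0$ depending on $\lambda$, $q_{\mathcal R}$ and $C_{\mathrm S}/L^2$, the same quantities that enter the constant $B$ in the proof in [1].*

*Proof:* Let

$$m_k:=\max\{\|g_k\|,\ \eta_k/\lambda\},\qquad \Phi_k:=w\,\Delta f_k+\frac1L\eta_k^2,$$

so that $E_k\le\Phi_k\le wE_k$ and $\eta_k\le\lambda m_k\le m_k/2$.

*Size of the error.* By (2.1), Young's inequality and (2.3),

$$\Delta f_k\le\langle\nabla f(x_k),x_k-x^*\rangle-\frac\mu2\|x_k-x^*\|^2\le\frac{\|\nabla f(x_k)\|^2}{2\mu}\le\frac{(\|g_k\|+\eta_k)^2}{2\mu}\le\frac{9m_k^2}{8\mu}.$$

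Adding $\eta_k^2/L\le m_k^2/(4\mu)$, we obtain

$$E_k\le\frac2\mu\,m_k^2.\tag{3.2}$$

*Decrease in one iteration.* We claim that

$$\Phi_k-\Phi_{k+1}\ge\frac cL\,m_k^2.\tag{3.3}$$

In a refinement step, the gap is unchanged and $\eta_k=\lambda m_k$. So (2.3) gives $\eta_k^2-\eta_{k+1}^2\ge(1-q_{\mathcal R}^2)\lambda^2m_k^2\ge c\,m_k^2$, which is (3.3).

In a gradient step, $\|g_k\|=m_k$, and (2.3) gives $\langle\nabla f(x_k),g_k\rangle\ge m_k^2-\eta_km_k\ge(1-\lambda)m_k^2$. By (2.2) and (2.5), respectively,

$$\begin{aligned}
\Delta f_k-\Delta f_{k+1}&\ge\frac1L\langle\nabla f(x_k),g_k\rangle-\frac{m_k^2}{2L}\ge\frac cL\,m_k^2,\\
\eta_{k+1}^2-\eta_k^2&\le2\eta_k\frac SLm_k+\frac{S^2}{L^2}m_k^2\le(w-1)\,c\,m_k^2 .
\end{aligned}$$

Subtracting $1/L$ times the second line from $w$ times the first gives (3.3).

*Comparison.* By (3.2) and (3.3),

$$\Phi_k\le\frac{2w}\mu\,m_k^2\le C\,(\Phi_k-\Phi_{k+1}),$$

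that is, $\Phi_{k+1}\le\rho\,\Phi_k$. Since $C>w\ge1$, we have $0<\rho<1$ and

$$E_{n+k}\le\Phi_{n+k}\le\rho^k\Phi_n\le w\rho^kE_n\le C\rho^kE_n .$$

Under (2.4), Lemma 2.1 allows $S=0$, and hence $w=1$. □

Convergence of the iterates and termination, which in [1] are established before the rate, now follow from it.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the iterates satisfy $\|x_k-x^*\|^2\le2w\rho^kE_0/\mu$. If step (3) is executed in iteration $k$, then $k<C\ln(CE_0/\varepsilon)$. In particular, Algorithm 1 terminates.*

*Proof:* By (2.1) with $x=x^*$ we have $\frac\mu2\|x_k-x^*\|^2\le E_k$, so the first bound follows from (3.1). If step (3) is executed, the stopping test has failed. Then (3.3) and $\Phi_{k+1}\ge0$ give

$$\varepsilon<\frac{(\|g_k\|+\eta_k)^2}{2\mu}\le\frac2\mu\,m_k^2\le\frac{2\kappa_f}c\,\Phi_k\le C\rho^kE_0\le Ce^{-k/C}E_0 .$$

□

**Remark 3.2.** *Two examples, both with $f_h=f$ and without the stopping test, explain the form of the constants.*

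*(i) Let $f(\xi_1,\xi_2)=\frac12(\mu\xi_1^2+L\xi_2^2)$ with $\mu<L$, $\eta_h=0$ and $x_0=(1,0)$. Then $E_k=(1-1/\kappa_f)^{2k}E_0$. An estimate of the form (1.2) therefore requires $\rho\ge1-2/\kappa_f$, that is, $C\ge\kappa_f/2$.*

*(ii) Let $f(x)=Lx^2/2$ on $\mathbb R$, $\mathcal H=\mathbb N_0$, $\mathcal R(h)=h+1$, $\eta_h(x)=2^{-h}S|x-1|$, $x_0=1$ and $h_0=0$. Then $x_1=0$ and $E_1/E_0=2S^2/L^2$. So under (2.5) the total error can increase, and the prefactor in (3.1) has to depend on $S/L$.*

## 4. Conclusion.

For a strongly convex functional with Lipschitz gradient, and an estimator satisfying (2.3) and (2.5), the convergence rate of Algorithm 1 follows from the two one-step inequalities (3.2) and (3.3). This contains [1, Theorem 4.1], including its linear dependence on the condition number.

As in that theorem, the properties of the estimator are hypotheses, to be checked for a given discretization of (1.1). The rate is measured in iterations. The question raised in [1] of rates with respect to the number of unknowns is not addressed here.
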